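\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\NP}{\mathrm{NP}}

\title{Peelability of sparse matrix spaces:\\ a short proof of NP-completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A digraph is peelable if its vertices can be ordered so that every prefix is
the vertex set of a family of disjoint cycles. This is Belabbas' sufficient
condition for a sparse matrix space to contain a Hurwitz matrix. Po\c{c}as,
Ramos and Pequito proved that recognizing it is $\NP$-complete, by a reduction
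with four gadgets. We give a shorter, self-contained proof. Our digraph has one
vertex per literal, one per clause and three more, and the ordering argument
rests on a single observation. The same reduction gives $\NP$-completeness on
strongly connected digraphs that satisfy Belabbas' necessary condition and have
two vertices that together meet every cycle. When one vertex meets every cycle,
self-loops included, peelability is decidable in cubic time.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a networked linear system, the absence of a link forces an entry of the
system matrix to vanish. A designer then needs to know whether the other
entries can be chosen so that all eigenvalues have negative real part.
Belabbas~\cite{belabbas} gave one necessary and one sufficient condition for
this, both in terms of disjoint cycles in the digraph of permitted entries. The
two agree on symmetric patterns~\cite{bk}, and a graphical characterization is
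also known when the entries may vary with time~\cite{bblz}. The sufficient
condition comes from nested sequences of principal minors, which had earlier
been studied for sign patterns~\cite{jmov}.

Po\c{c}as, Ramos and Pequito~\cite{prp} named the sufficient condition
\emph{peelability}. They separated both conditions from stability by small
examples, gave a randomized polynomial-time test for the necessary one, and
proved that peelability is $\NP$-complete~\cite[Theorem~5]{prp}. This last
theorem is our subject, and theirs is the only earlier proof of it that we
know. It turns a $3$-SAT formula with $n$ variables and $m$ clauses into a
digraph with at most $2n+8m+5$ vertices and $10n+24m+8$ edges, assembled from
spine, literal, clause and validation gadgets. Correctness takes five lemmas,
three of which control how the vertices of the gadgets can enter the ordering.

\paragraph*{Main contributions.}
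We reprove the theorem with a layered digraph defined by three edge rules,
having $2n+m+3$ vertices and at most $6n+4m+5$ edges. Two ideas are taken
from~\cite{prp}. One is their spine, which encodes an assignment as a cycle
through one literal of each variable. The other is to finish the ordering by
collecting the unused literals on a second cycle.

Two changes remove the other three gadgets. First, we test a clause by cutting
the cycle of chosen literals at a literal of that clause. This needs only an
edge from the clause to each of its literals, and no vertices for literal
occurrences. Second, we exclude complementary literals at just one prefix,
which is enough because prefixes only grow. This check and the final collection
of unused literals are both obtained by appending a trivially true clause to
the formula.

As a by-product, hardness persists for strongly connected digraphs that satisfy
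the necessary condition and become acyclic after deleting two vertices. (The
digraphs of~\cite{prp} contain $m$ disjoint $2$-cycles.) We also show that two
cannot be replaced by one unless $\mathrm{P}=\NP$.

\paragraph*{Organization.}
Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:np} contains
the whole proof of $\NP$-completeness. Section~\ref{sec:two} treats digraphs in
which one or two vertices meet every cycle.

\section{Preliminaries and notation}\label{sec:prelim}

Let $G=(V,E)$ be a digraph on $N\geq1$ vertices, with self-loops allowed. For
distinct vertices $u_1,\dots,u_k$, we write $\langle u_1,\dots,u_k\rangle$ for
the cycle $u_1\to\cdots\to u_k\to u_1$; for $k=1$ this is a self-loop. A
\emph{cycle packing} is a family of pairwise vertex-disjoint cycles. It
\emph{covers} $S\subseteq V$ if its vertex set is exactly $S$, and its
\emph{size} is then $|S|$. Every vertex of $S$ is entered by exactly one edge
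of the packing and left by exactly one. We use the terminology of~\cite{prp}.
\begin{itemize}
\item $G$ is \emph{packable} if cycle packings of all sizes $1,\dots,N$ exist.
\item $G$ is \emph{peelable} if there is an ordering $v_1,\dots,v_N$ of $V$,
called a (complete) \emph{peeling chain}, in which each prefix
$\{v_1,\dots,v_k\}$ is covered by some cycle packing.
\end{itemize}
The subgraphs induced by the prefixes are the nested subgraphs
$G_1\subset\cdots\subset G_N=G$ in the definition of~\cite{belabbas,prp}.
Conversely, such a nested sequence adds one vertex at a time and so gives a
peeling chain.

The \emph{sparse matrix space} of $G$ consists of the real matrices
$(a_{uv})_{u,v\in V}$ with $a_{uv}=0$ for $(u,v)\notin E$. It is \emph{stable}
if one of its members is Hurwitz, that is, has all its eigenvalues in the open
left half plane. By~\cite[Theorems~1--3]{belabbas}, peelability implies
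stability, and stability implies the \emph{necessary condition} that $G$ is
packable and has a self-loop in each strongly connected component. These facts
serve only as motivation.

The only result we import is the $\NP$-completeness of
$3$-SAT~\cite{cook,karp}: given clauses $C_1,\dots,C_m$, each a nonempty set of
at most three literals in the variables $x_1,\dots,x_n$ ($n\geq1$), decide
whether some assignment makes a literal of every clause true.

\section{Peelability is NP-complete}\label{sec:np}

A peeling chain together with a cycle packing for each prefix can be written
down and checked in polynomial time, so peelability is in $\NP$.

For hardness, let $\phi$ be a $3$-SAT formula as above. We regard the constant
$\top$ (true) as one more literal, and append two clauses that every assignment
satisfies:
\[
C_{m+1}=\{\top\},\qquad C_{m+2}=\{x_1,\bar x_1\}.
\]
The first will force the chosen literals to be consistent, and the second will
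let the remaining literals enter the chain. The digraph $G_\phi$
(Figure~\ref{fig:reduction}) has a vertex for each literal and a vertex $c_j$
for each clause $C_j$, arranged in the sequence of \emph{layers}
\[
\{\top\},\ \{x_1,\bar x_1\},\ \dots,\ \{x_n,\bar x_n\},\
\{c_1\},\ \dots,\ \{c_{m+2}\}.
\]
Its edges are:
\begin{itemize}
\item \emph{forward edges}, from each vertex to every vertex of the next layer;
\item \emph{return edges} $\ell\to\top$ for each literal $\ell$, including the
self-loop $\top\to\top$;
\item \emph{clause edges} $c_j\to\ell$ for $1\leq j\leq m+2$ and $\ell\in C_j$.
\end{itemize}

\begin{figure}[!ht]
\centering
\begin{tikzpicture}[>={Stealth},semithick,
  v/.style={circle,draw,inner sep=0pt,minimum size=7mm}]
\useasboundingbox (-1.3,-2.9) rectangle (11.7,2.8);
\node[v] (T)  at (0,0)    {$\top$};
\node[v] (p1) at (2,1)    {$x_1$};
\node[v] (n1) at (2,-1)   {$\bar x_1$};
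\node[v] (p2) at (4,1)    {$x_2$};
\node[v] (n2) at (4,-1)   {$\bar x_2$};
\node[v] (c1) at (6,0)    {$c_1$};
\node[v] (c2) at (7.7,0)  {$c_2$};
\node[v] (c3) at (9.4,0)  {$c_3$};
\node[v] (c4) at (11.1,0) {$c_4$};
\foreach \s/\t in {T/p1,T/n1,p1/p2,p1/n2,n1/p2,n1/n2,p2/c1,n2/c1,c1/c2,c2/c3,c3/c4}
  \draw[->] (\s) -- (\t);
\begin{scope}[densely dotted]
\draw[->] (T) to[out=155,in=205,looseness=7] (T);
\draw[->] (p1) to[bend right=25] (T);
\draw[->] (n1) to[bend left=25] (T);
\draw[->] (p2) to[out=140,in=85] (T);
\draw[->] (n2) to[out=-140,in=-85] (T);
\end{scope}
\begin{scope}[dashed,blue!70!black]
\draw[->] (c1) to[out=95,in=40] (p1);
\draw[->] (c1) to[bend right=25] (p2);
\draw[->] (c2) to[out=-130,in=-20] (n2);
\draw[->] (c3) .. controls (8,-3.4) and (-1.5,-3.6) .. (T);
\draw[->] (c4) .. controls (9.5,3) and (3,3.2) .. (p1);
\draw[->] (c4) .. controls (9.5,-2.4) and (3,-2.8) .. (n1);
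\end{scope}
\end{tikzpicture}
\caption{The whole of $G_\phi$ for $\phi=(x_1\lor x_2)\land\bar x_2$. Forward
edges are solid, return edges dotted and clause edges dashed. The appended
clauses correspond to $c_3$ and $c_4$.}
\label{fig:reduction}
\end{figure}

\begin{lemma}\label{lem:forward}
A satisfying assignment of $\phi$ yields a peeling chain of
$G_\phi$.\hfill$\diamond$
\end{lemma}

\begin{proof}
Let $t_0=\top$, and let $t_i$ and $f_i$ be the true and the false literal of
the variable $x_i$. Order the vertices as
\[
t_0,\ t_1,\dots,t_n,\quad c_1,\dots,c_{m+2},\quad f_1,\dots,f_n .
\]
The following cycle packings cover the prefixes.
\begin{center}
\begin{tabular}{@{}cl@{}}
\toprule
last vertex & cycle packing\\
\midrule
$t_i$ & $\langle t_0,\dots,t_i\rangle$\\[2pt]
$c_j$ & $\langle t_0,\dots,t_{k-1}\rangle$ and
        $\langle t_k,\dots,t_n,c_1,\dots,c_j\rangle$, where $t_k\in C_j$\\[2pt]
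$f_i$ & $\langle t_0,f_1,\dots,f_i\rangle$ and
        $\langle t_1,\dots,t_n,c_1,\dots,c_{m+2}\rangle$\\
\bottomrule
\end{tabular}
\end{center}
In the second row, $k$ exists because $C_j$ is satisfied, and the first cycle
is omitted if $k=0$. Each listed cycle is a path of forward edges closed by a
return edge or a clause edge; for the last one we use $t_1\in C_{m+2}$.
\end{proof}

For the converse, we need one observation about the construction:
\begin{equation}\label{eq:entry}
\text{for $1\leq j\leq m+1$, the only edge entering $c_{j+1}$ is the forward
edge $c_j\to c_{j+1}$.}
\end{equation}

\begin{lemma}\label{lem:backward}
A peeling chain of $G_\phi$ yields a satisfying assignment of
$\phi$.\hfill$\diamond$
\end{lemma}

\begin{proof}
By~\eqref{eq:entry}, a prefix containing $c_{j+1}$ also contains $c_j$, so
$c_1,\dots,c_{m+2}$ appear in the chain in this order. Let $S_j$ be the prefix
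ending at $c_j$, and let $S=S_{m+1}$.

\emph{The set $S$ contains a literal of each clause of $\phi$.} Let $j\leq m$
and take a packing that covers $S_j$. Since $c_{j+1}\notin S_j$, the packing
leaves $c_j$ by a clause edge. Hence $S_j\subseteq S$ contains a literal
of~$C_j$.

\emph{The set $S$ does not contain both $x_i$ and $\bar x_i$.} Take a packing
that covers $S$. By~\eqref{eq:entry}, it leaves $c_1,\dots,c_m$ by forward
edges. Any non-forward edge of the packing therefore leaves a literal or
$c_{m+1}$, and so enters $\top$. Thus the packing has at most one non-forward
edge. Every cycle needs such an edge, so the packing is a single cycle, formed
by a path of forward edges and one closing edge. This path has vertex set $S$
and visits each layer at most once.

Hence some assignment makes all literals in $S$ true, and it satisfies $\phi$.
\end{proof}

\begin{theorem}[{\cite[Theorem~5]{prp}}]\label{thm:np}
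The recognition problem for peelable digraphs is
$\NP$-complete.\hfill$\diamond$
\end{theorem}

\begin{proof}
Membership in $\NP$ was shown above. The digraph $G_\phi$ is computable in
polynomial time: it has $2n+m+3$ vertices, $4n+m+1$ forward edges, $2n+1$
return edges and at most $3m+3$ clause edges. By Lemmas~\ref{lem:forward}
and~\ref{lem:backward}, it is peelable exactly when $\phi$ is satisfiable.
\end{proof}

\begin{remark}
A partial chain may contain complementary literals; it just cannot get past
$c_{m+1}$. For $\phi=x_1\land\bar x_1$, every prefix of
$\top,x_1,c_1,\bar x_1,c_2$ is covered by a cycle packing, but $c_3$ cannot be
added.\hfill$\nabla$
\end{remark}

\section{Hardness begins at two feedback vertices}\label{sec:two}

This section is not needed for Theorem~\ref{thm:np}. A \emph{feedback vertex
set} is a set of vertices that meets every cycle, self-loops included.

\begin{corollary}\label{cor:two}
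Peelability remains $\NP$-complete on strongly connected, packable digraphs
with exactly one self-loop and a feedback vertex set of size two. All such
digraphs satisfy Belabbas' necessary condition.\hfill$\diamond$
\end{corollary}

\begin{proof}
The second sentence holds by definition. For the first, we check that every
$G_\phi$ has the listed properties. Its only self-loop is at $\top$. It is
strongly connected, because $\top$ reaches every vertex along forward edges,
every clause vertex has an edge to a literal, and every literal has an edge
to~$\top$.

A cycle through a clause vertex contains $c_1$, by~\eqref{eq:entry}. Any other
cycle uses a return edge and so contains $\top$. Thus $\{\top,c_1\}$ is a
feedback vertex set.

Finally, the first and third rows of the table in Lemma~\ref{lem:forward} are
cycle packings for any assignment. They give the sizes $1,\dots,n+1$ and
$n+m+4,\dots,2n+m+3$. For each $j\leq m+2$, the second row gives the size
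$n+1+j$ if we use an assignment satisfying the single nonempty clause $C_j$.
Hence $G_\phi$ is packable.
\end{proof}

With one feedback vertex, the problem yields to the standard dynamic program
over intervals, as used for polygon triangulation.

\begin{proposition}\label{prop:one}
For digraphs on $N$ vertices with a feedback vertex set of size one,
peelability is decidable in time $\mathcal O(N^3)$.\hfill$\diamond$
\end{proposition}

\begin{proof}
By trying every vertex, find in time $\mathcal O(N^3)$ a vertex $r$ such that
$G-r$ is acyclic, and a topological order $w_1,\dots,w_{N-1}$ of $G-r$. Put
$w_0=w_N=r$. A nonempty cycle packing is a single cycle, which starts at $r$
and visits its other vertices by increasing index.

Call $I\subseteq\{0,\dots,N\}$ \emph{linked} if $(w_a,w_b)\in E$ whenever $a<b$
are consecutive elements of $I$. For $i<j$, let $P(i,j)$ be the statement that
$\{i,j\}$ is linked and can be grown to $\{i,i+1,\dots,j\}$, one index at a
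time, through linked sets. By the previous paragraph, $G$ is peelable exactly
when $P(0,N)$ holds.

Clearly $P(i,i+1)$ holds if and only if $(w_i,w_{i+1})\in E$. For $j>i+1$,
\[
P(i,j)\iff (w_i,w_j)\in E\ \text{ and, for some $i<k<j$, both $P(i,k)$ and
$P(k,j)$ hold.}
\]
From left to right, let $k$ be the first index added, and restrict the later
additions to each side of $k$. From right to left, add $k$, then fill the left
interval, then the right one. We can therefore compute the $\mathcal O(N^2)$
values by increasing $j-i$, in time $\mathcal O(N)$ each.
\end{proof}

\section{Conclusion}

The $\NP$-completeness of peelability follows from a layered digraph on the
literals and clauses of a formula. The construction also locates the
difficulty in the nesting requirement. Cycle packings of all sizes exist
because each clause can be satisfied on its own, whereas nested ones exist only
if all clauses can be satisfied together. We make no claim about the stability
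of $G_\phi$ for unsatisfiable $\phi$, so the reduction does not settle the
complexity of stability itself, which was left open in~\cite{prp}.

\end{document}
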